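\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\de}{\mathrm d}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{The exact width of two-layer networks with invariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
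\maketitle

\begin{abstract}
Weight sharing allows a network to represent invariant functions with fewer hidden units. Mei, Misiakiewicz and Montanari found the exponent of this saving for random, untrained filters. We find the exact number of filters that is needed when the filters are trained. Consider two-layer networks with $N$ filters, a polynomial activation of degree $k$, and average pooling over a compact group $G\subseteq O(d)$. We prove that in high dimension the functions they compute form a set of dimension exactly $\min\{N(\nu+1),D\}$, where $\nu$ is the dimension of the orbit space and $D$ is the number of linearly independent invariant polynomials of degree at most $k$. This is an Alexander--Hirschowitz theorem for invariant polynomials. It holds for every $k\ge6$ for translations of images and for all other groups that permute the pixels freely. For all large $k$, it holds for finite groups of polynomial size with small characters, for translations of band-limited signals, and for rotations of point clouds.

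We deduce the exact interpolation capacity of these networks and their identifiability up to one filter below capacity. Gradient flow on a network of twice the critical width reaches the test error of the invariant kernel. Finally, for every group of degeneracy $\alpha$, with no restriction on $\alpha$, and every large $k$, the critical width is of order $d^{k-1-\alpha}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we want to predict a label from an image $x\in\R^d$, and that shifting the image does not change the label. A natural model applies $N$ filters at every position, passes the responses through a nonlinearity $\sigma$, and averages over positions. More generally, let $G=G_d$ be a closed subgroup of $O(d)$ with Haar probability measure $\pi$. The corresponding invariant network is
\begin{equation}\label{eq:net}
f(x;\theta)=\sum_{i=1}^N a_i\int_G\sigma(\la w_i,gx\ra)\,\pi(\de g),\qquad \theta=(a_i,w_i)_{i\le N}\in(\R\times\R^d)^N .
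\end{equation}
How many filters does this network need?

Mei, Misiakiewicz and Montanari \cite{MMM21} studied this question with the filters $w_i$ frozen at random values. Their answer uses the following notion.

\begin{definition}[\cite{MMM21}]
Let $V_{d,j}$ be the space of spherical harmonics of degree $j$, and $V_{d,j}(G)$ its invariant subspace. The groups $G_d$ have \emph{degeneracy $\alpha$} if $\dim V_{d,j}/\dim V_{d,j}(G_d)=\Theta(d^\alpha)$ for each integer $j\ge\alpha$.
\end{definition}

For $\alpha\le1$, they showed that fitting invariant polynomials of degree $k$ takes $d^{k-\alpha+o(1)}$ random filters, against $d^{k+o(1)}$ without pooling. Random filters were a tractable substitute for the network \eqref{eq:net}. In this paper we treat the network itself, with all of its parameters free.

\vspace{0.2cm}
\noindent\emph{The critical width.} Call $\sigma(t)=\sum_{j=0}^k\sigma_jt^j$ \emph{admissible} if all the $\sigma_j$ are nonzero. Examples are $(1+t)^k$ and the truncated exponential. Let $\cP_k(G)$ be the space of real $G$-invariant polynomials on $\R^d$ of degree at most $k$, and set
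\[
D=\dim\cP_k(G),\qquad \nu=d-\max_x\dim(Gx).
\]
Thus $\nu=d$ for finite groups. The functions \eqref{eq:net} form a semialgebraic cone $\cF_N\subseteq\cP_k(G)$. The \emph{critical width} $N_*$ is the least $N$ for which $\cF_N$ has nonempty interior. With fewer than $N_*$ filters, almost every invariant polynomial lies outside the closure of $\cF_N$. With $2N_*$ filters, every invariant polynomial of degree at most $k$ is represented exactly, because $\cF_{2N}=\cF_N-\cF_N$ (an observation of \cite{BT15}).

Each filter carries at most $\nu+1$ effective parameters, so $N_*\ge D/(\nu+1)$. For the trivial group and $k\ge3$, the theorem of Alexander and Hirschowitz \cite{AH95} says that this count is exact, with four exceptions. We prove that it is exact for a broad class of groups, whose size may grow with $d$.

\begin{description}
\item[Exact width.] For these groups, $\dim\cF_N=\min\{N(\nu+1),D\}$ for every $N$, so that $N_*=\lceil D/(\nu+1)\rceil$ (Theorem \ref{thm:exact}). For instance, for cyclic shifts, $k\ge6$, and $d$ a large prime,
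\[
N_*=\bigg\lceil\frac{\binom{d+k}{k}+d-1}{d(d+1)}\bigg\rceil .
\]
\item[Arbitrary degeneracy.] For any group of degeneracy $\alpha$ and $k\ge3\alpha+4$, we have $N_*=\Theta(d^{k-1-\alpha})$ (Theorem \ref{thm:order}). Training the filters saves a factor $d$, invariance saves a factor $d^\alpha$, and the two savings multiply.
\item[Interpolation, identifiability and learning.] The exact dimension determines how many labels the network can fit. It implies that a generic network below capacity has a unique set of hidden units. With $2N_*$ filters, gradient flow learns the degree-$k$ approximation of any invariant target (Corollaries \ref{cor:cons} and \ref{cor:gf}).
\end{description}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Width for degree $k$ & No pooling & Pooling over $G$\\
\hline
Random filters & $d^{k+o(1)}$ \ \cite{GMMM21} & $d^{k-\alpha+o(1)}$, for $\alpha\le1$ \ \cite{MMM21}\\
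\hline
Trained filters & $\lceil\binom{d+k}{k}/(d+1)\rceil$ \ \cite{AH95} & $\lceil D/(\nu+1)\rceil$ \ (Theorem \ref{thm:exact})\\
\hline
\end{tabular}
\caption{Width needed for general polynomials without pooling, and for invariant polynomials with pooling.}
\end{table}

Our results hold for fixed $k$ and large $d$, and they do not settle the lowest degrees. For cyclic shifts, we obtain $N_*$ up to a factor $1+o(1)$ when $k\in\{4,5\}$, and we do not determine it when $k=3$.

The proof rests on one inequality. A space of invariant forms of degree $j$ that contains only $r$ algebraically independent elements occupies at most a fraction $r/\nu$ of all the invariant forms of that degree. This algebraic inequality has to hold with no error term. We derive it from rough estimates on the \emph{second} derivatives of the invariant kernel $\int\la x,gy\ra^j\pi(\de g)$ in each argument. The kernel that governs random filters therefore also controls trained ones.

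\subsection{Related literature}

\noindent\textbf{Benefits of invariance}

Gains in sample size for kernel methods were quantified in \cite{MMM21,BVB21,TJ23}. For online stochastic gradient descent and a teacher generated by one filter, a separation was recently proved in \cite{WPDK26}. Approximation rates for equivariant models are studied in \cite{SHLSD26}. Invariant networks that interpolate two classes are constructed in \cite{DFG26}, with size controlled by a covering of the data. These works do not address the exact minimal width.

\vspace{0.2cm}
\noindent\textbf{Polynomial networks and secant varieties}

Dimension was proposed as a measure of expressive power in \cite{KTB19}, and the geometry of polynomial group-convolutional networks is studied in \cite{HPL26}. In geometric terms, Theorem \ref{thm:exact} states that an embedding of the quotient of $\C^d$ by $G$ has no defective secant variety. For a \emph{fixed} variety, such statements are known for sufficiently large powers of an ample line bundle \cite{AH00}. In our setting the degree is fixed, while the dimension and the group grow.

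The closest work is that of Blomenhofer and Casarotti \cite{BC23}, which builds on a lemma of \AA dlandsvik \cite{Ad88}. They prove non-defectivity outside a window of values of $N$ for varieties that are invariant under a group acting irreducibly on the ambient space. No such irreducibility is available for spaces of invariant polynomials in general. Our Lemma \ref{lem:stat} is a version of their stationarity lemma, and the inequality above takes the place of irreducibility. We close the window by the differential Horace method of \cite{AH95}. These two tools were combined for Segre--Veronese varieties in \cite{Ba24,ABGO24}. Our kernel criterion is in the spirit of the relation between Bergman kernels and stability \cite{Wa02}.

\vspace{0.2cm}
\noindent\textbf{Orbit recovery}

The same dimension problem arises in heterogeneous multi-reference alignment and related models for cryo-electron microscopy \cite{BBLS18,BBK23}. There one recovers several signals, each up to the group action, from averaged moments. On the basis of computations in small cases, \cite{BBK23} conjecture that parameter counting gives the correct threshold for third moments in several models. We prove the corresponding statement for higher moments (Remark \ref{rem:orbit}). We know of no earlier proof of an exact threshold for cyclic shifts in a fixed degree $k\ge3$ and unbounded dimension.

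\section{Examples}\label{sec:ex}

The following groups satisfy the hypothesis of Theorem \ref{thm:exact}. We verify this in Appendix \ref{app:ex}.

\begin{example}[Images and group convolutions]\label{ex:free}
Let $G$ permute the $d$ coordinates freely, meaning that only the identity fixes a coordinate. This covers periodic translations of one- and two-dimensional images, with any stride and any number of channels, and convolutions over any finite group. For square images we may also add quarter turns and reflections. Theorem \ref{thm:exact} applies for every $k\ge6$, with $\nu=d$ and $D=(1+o(1))d^k/(k!\,|G|)$.
\end{example}

\begin{example}[Band-limited signals]\label{ex:band}
Let $d=2m+1$, and identify $\R^d$ with the real trigonometric polynomials of degree at most $m$. Translation by $t$ is an orthogonal map with eigenvalues $e^{\mathrm ilt}$, $|l|\le m$. Theorem \ref{thm:exact} applies for all $k$ above an absolute constant, with $\nu=d-1$.
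\end{example}

\begin{example}[Point clouds]\label{ex:cloud}
Fix a closed group $\Gamma\subseteq O(s)$ that does not contain $-I$, such as $SO(3)$. Let it act simultaneously on $m$ points of $\R^s$, so that $d=sm$. Theorem \ref{thm:exact} applies for $k\ge k_0(\Gamma)$.
\end{example}

\section{Invariant networks with trained filters}

Let $\fg$ be the Lie algebra of $G$. For $g\in G$ and $t>0$, write
\[
\chi(g)=\Tr(g)/d,\qquad |g|=\|g-I\|_{\op},\qquad v(t)=\pi\{g:|g|\le t\}.
\]
Our assumption says that elements far from the identity move a substantial part of the space.

\begin{assumption}[Conditions on $G_d$ at degree $k$]\label{ass}
One of the following holds.
\begin{itemize}
\item[(a)] (Finite groups.) For some $\alpha\ge0$ and $\beta\in(0,1/2]$,
\begin{equation}\label{eq:finite}
|G|=O(d^\alpha),\qquad \max_{g\ne I}|\chi(g)|=O(d^{-\beta}).
\end{equation}
Further, $k\ge6$ and $k>\max(\alpha+4,\ \alpha/\beta+3)$.
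\item[(b)] (Groups of bounded dimension.) We have $\dim G=O(1)$, and there are constants $\kappa\in(0,1)$ and $p\ge1$ such that:
\begin{itemize}
\item[(i)] each $g$ with $|g|\le\kappa$ equals $e^A$ for some $A\in\fg$ with $\|A\|_{\op}\le2|g|$;
\item[(ii)] $|\chi(g)|\le1-\kappa|g|^2$ for all $g$;
\item[(iii)] $\int|\chi|^p\,\de\pi+d^{-p/2}=O(v(\kappa))$.
\end{itemize}
Further, $k\ge k_0$, where $k_0$ depends only on $\kappa$, $p$ and the implied constants.
\end{itemize}
\end{assumption}

\begin{theorem}[Exact width]\label{thm:exact}
Let $G_d$ satisfy Assumption \ref{ass} at degree $k$. There is $d_0$ such that, for all $d\ge d_0$, all admissible $\sigma$ of degree $k$, and all $N\ge1$,
\[
\dim\cF_N=\min\{N(\nu+1),\,D\}.
\]
The differential of $\theta\mapsto f(\,\cdot\,;\theta)$ has this rank at almost every $\theta$. In particular, $N_*=\lceil D/(\nu+1)\rceil$.
\end{theorem}

Appendix \ref{app:idea} outlines the argument, and Appendix \ref{app:main} contains the proof. Weaker hypotheses suffice to determine $N_*$ approximately.

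\begin{theorem}[Order of the critical width]\label{thm:order}
Let $\sigma$ be admissible of degree $k$.
\begin{itemize}
\item[(a)] If the compact groups $G_d$ have degeneracy $\alpha$ and $k\ge3\alpha+4$, then $N_*=\Theta(d^{k-1-\alpha})$.
\item[(b)] If \eqref{eq:finite} holds and $k>\max(\alpha+2,\ \alpha/\beta+1)$, then $N_*=(1+o(1))D/d$.
\end{itemize}
\end{theorem}

\begin{remark}
Degeneracy alone does not give the exact formula. Let $G$ be generated by the reflection $x_1\mapsto-x_1$, and let $k\ge3$. This group has degeneracy $0$, and $D=\binom{d-1+k}{k}(1+O(d^{-2}))$. On the hyperplane $x_1=0$ each filter has only $d$ parameters, so $N_*\ge\binom{d-1+k}{k}/d$. This exceeds $D/(d+1)$ by $\Theta(d^{k-2})$.
\end{remark}

\begin{remark}\label{rem:orbit}
Consider the mixture that outputs $gw_i$, with $g\sim\pi$, with probability $a_i$. Its moments up to order $k$ are equivalent to the numbers $\sum_ia_if(w_i)$, $f\in\cP_k(G)$. Up to a linear isomorphism, this is the map \eqref{eq:net} (see Appendix \ref{app:not}). Under Assumption \ref{ass} and for large $d$, these moments therefore determine a generic mixture of $N$ orbits up to finitely many possibilities if and only if $N(\nu+1)\le D$.
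\end{remark}

\section{Interpolation, identifiability and test error}

\begin{corollary}\label{cor:cons}
In the setting of Theorem \ref{thm:exact}, the following hold.
\begin{itemize}
\item[(a)] (Capacity.) For almost all $x_1,\dots,x_n\in\R^d$, the label vectors fitted by $N$ filters have nonempty interior in $\R^n$ if and only if $n\le\min\{N(\nu+1),D\}$. In that case, $2N$ filters fit every label vector.
\item[(b)] (Identifiability.) If $(N+1)(\nu+1)\le D$, then for almost every $\theta$ the function $f(\,\cdot\,;\theta)$ determines the $N$ summands in \eqref{eq:net}, up to order.
\item[(c)] (Other activations.) Let $\tilde\sigma$ be $C^{k+1}$ near $0$, with $\tilde\sigma^{(j)}(0)\ne0$ for $0\le j\le k$. Every element of $\cP_k(G)$ is a limit, uniformly on compact sets, of networks with activation $\tilde\sigma$ and $2N_*$ filters.
\end{itemize}
\end{corollary}

We now return to the statistical setting of \cite{MMM21}. The inputs $x_i$ are independent and uniform on the sphere of radius $\sqrt d$. The labels are $y_i=f_*(x_i)+\varepsilon_i$, where $f_*\in L^{2+\eta}$ is invariant, $\eta>0$ is fixed, and the noise is independent and centered with variance $\sigma_\varepsilon^2$. Let $\mathsf P_{\le k}$ be the projection onto polynomials of degree at most $k$, and $\mathsf P_{>k}=I-\mathsf P_{\le k}$.

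Take $N=2N_*$. For $i\le N_*$, draw $w_i$ from the standard Gaussian law, and set $w_{i+N_*}=w_i$ and $a_i=-a_{i+N_*}=1$. Given an output scale $\lambda>0$, train both layers by gradient flow on $\frac1{2n}\sum_{i\le n}(y_i-\lambda f(x_i;\theta))^2$.

\begin{corollary}[Test error of the trained network]\label{cor:gf}
In the setting of Theorem \ref{thm:exact} or \ref{thm:order}, suppose that $n/D\to\infty$. With probability tending to one, for all sufficiently large $\lambda$, the trained network converges on the sphere to a function $\hat f$ with
\[
\|f_*-\hat f\|_{L^2}^2=\|\mathsf P_{>k}f_*\|_{L^2}^2+O_{\mathbb P}(D/n)\cdot\big(\|f_*\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2\big).
\]
\end{corollary}

For $\alpha\le1$, the leading term is the error of the invariant kernel when $d^{k-\alpha+\delta}\le n\le d^{k+1-\alpha-\delta}$ \cite{MMM21}. Here it is reached with a factor of order $d$ fewer filters than random features require. The proof uses the lazy scaling of \cite{COB19}. The threshold on $\lambda$ depends on the data and the initialization, and we do not bound it.

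\section{Comparison with fully connected networks}

For the groups of Example \ref{ex:free}, the ratio of the two critical widths in Table 1 is $(1+o(1))|G|$. These widths refer to different classes of targets, and a fully connected network might represent \emph{invariant} polynomials more cheaply than general ones. A polynomial separation persists on the same targets, even with unbounded weights.

\begin{proposition}\label{prop:fc}
Let $G$ permute the coordinates freely, let $k\ge2$, and let $\sigma$ be any polynomial. There is $c_k>0$ such that, for large $d$, almost every $f\in\cP_k(G)$ lies outside the closure of the networks $\sum_{i\le N}a_i\sigma(\la w_i,x\ra)$ with $N\le c_k(d^k/|G|)^{1-1/k}$.
\end{proposition}

For $k\ge4$, this lower bound exceeds $N_*$ by a factor of order $|G|^{1/k}$. We do not know whether the factor can be raised to $|G|$.

\begin{thebibliography}{GMMM21}\small
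\bibitem[ABGO24]{ABGO24} H. Abo, M. C. Brambilla, F. Galuppi and A. Oneto, \emph{Non-defectivity of Segre--Veronese varieties}, Proc. Amer. Math. Soc. Ser. B 11 (2024).
\bibitem[\AA d88]{Ad88} B. \AA dlandsvik, \emph{Varieties with an extremal number of degenerate higher secant varieties}, J. Reine Angew. Math. 392 (1988).
\bibitem[AH95]{AH95} J. Alexander and A. Hirschowitz, \emph{Polynomial interpolation in several variables}, J. Algebraic Geom. 4 (1995).
\bibitem[AH00]{AH00} J. Alexander and A. Hirschowitz, \emph{An asymptotic vanishing theorem for generic unions of multiple points}, Invent. Math. 140 (2000).
\bibitem[Ba24]{Ba24} E. Ballico, \emph{On the non-defectivity of Segre--Veronese embeddings}, Math. Z. 308 (2024).
\bibitem[BBK+23]{BBK23} A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein, \emph{Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal. 66 (2023).
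\bibitem[BBLS18]{BBLS18} N. Boumal, T. Bendory, R. Lederman and A. Singer, \emph{Heterogeneous multireference alignment: a single pass approach}, CISS, 2018.
\bibitem[BC23]{BC23} A. Taveira Blomenhofer and A. Casarotti, \emph{Nondefectivity of invariant secant varieties}, arXiv:2312.12335.
\bibitem[Be92]{Be92} W. Beckner, \emph{Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$}, Proc. Natl. Acad. Sci. 89 (1992).
\bibitem[BT15]{BT15} G. Blekherman and Z. Teitler, \emph{On maximum, typical and generic ranks}, Math. Ann. 362 (2015).
\bibitem[BVB21]{BVB21} A. Bietti, L. Venturi and J. Bruna, \emph{On the sample complexity of learning under geometric stability}, NeurIPS, 2021.
\bibitem[COB19]{COB19} L. Chizat, E. Oyallon and F. Bach, \emph{On lazy training in differentiable programming}, NeurIPS, 2019.
\bibitem[DFG26]{DFG26} S. Dirksen, P. Finke and P. Geuchen, \emph{Memorization capacity of invariant convolutional neural nets}, arXiv:2610.38938.
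\bibitem[GMMM21]{GMMM21} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, \emph{Linearized two-layers neural networks in high dimension}, Ann. Statist. 49 (2021).
\bibitem[HPL26]{HPL26} Y. Hendi, D. Persson and M. Larfors, \emph{The geometry of polynomial group convolutional neural networks}, arXiv:2603.29566.
\bibitem[KTB19]{KTB19} J. Kileel, M. Trager and J. Bruna, \emph{On the expressive power of deep polynomial neural networks}, NeurIPS, 2019.
\bibitem[MM24]{MM24} A. Massarenti and M. Mella, \emph{Bronowski's conjecture and the identifiability of projective varieties}, Duke Math. J. 173 (2024).
\bibitem[MMM21]{MMM21} S. Mei, T. Misiakiewicz and A. Montanari, \emph{Learning with invariances in random features and kernel models}, COLT, 2021; arXiv:2102.13219.
\bibitem[Ol16]{Ol16} R. I. Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields 166 (2016).
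\bibitem[SHL+26]{SHLSD26} J. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym, \emph{Quantitative approximation rates for group equivariant learning}, arXiv:2602.20370.
\bibitem[TJ23]{TJ23} B. Tahmasebi and S. Jegelka, \emph{The exact sample complexity gain from invariances for kernel regression}, NeurIPS, 2023.
\bibitem[Wa02]{Wa02} X. Wang, \emph{Balance point and stability of vector bundles over a projective manifold}, Math. Res. Lett. 9 (2002).
\bibitem[WPDK26]{WPDK26} J. Waber, V. Piccolo, Y. Dandi and F. Krzakala, \emph{Symmetry-aware feature learning: a polynomial separation for multi-index models}, arXiv:2610.08420.
\end{thebibliography}

\appendix

\section{Details for the main text}

\subsection{Idea of the proof of Theorem \ref{thm:exact}}\label{app:idea}

By duality, we must count the invariant polynomials that vanish together with their gradient at $N$ generic points. Start with homogeneous polynomials, and add the points one at a time. Each point imposes at most $\nu$ new conditions.

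Suppose that two consecutive points impose the same number of conditions, and that this number lies strictly between $0$ and $\nu$. Then a large space of invariants depends on few functions (Appendix \ref{app:points}). The kernel estimates exclude this (Appendix \ref{app:kernel}). Hence the number of new conditions decreases strictly once it falls below $\nu$, and only the last $O(d^2)$ dimensions are in doubt.

To handle these dimensions, we give the filters three very different norms. In the limit, many filters act on one homogeneous component by plain evaluation. Evaluations at generic points are always as independent as possible, so they remove the remaining dimensions one by one.

\subsection{Verification of the examples}\label{app:ex}

In Example \ref{ex:free}, $|G|=O(d)$, and each $g\ne I$ fixes $O(\sqrt d)$ coordinates, up to a factor equal to the square root of the number of channels in the case of quarter turns and reflections. For free actions, and for square images with a bounded number of channels (the case we intend when these extra symmetries are added), \eqref{eq:finite} therefore holds with $\alpha=1$ and $\beta=1/2$. The estimate of $D$ follows from \eqref{eq:gammafin} below.

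In Example \ref{ex:band}, let $g_t$ be the translation by $t\in[-\pi,\pi]$. (In this paragraph $\pi$ is the usual constant.) We have $\chi(g_t)=\sin(dt/2)/(d\sin(t/2))$, so $|\chi(g_t)|\le\pi/(d|t|)$. In particular $\chi\ge-1/2$, since $\chi(g_t)<0$ forces $d|t|>2\pi$. If $m|t|>\pi$, then $|g_t|\ge\sqrt2$ and $|\chi(g_t)|\le1/2$. If $m|t|\le\pi$, then $|g_t|=2\sin(m|t|/2)$, the generator has norm $m|t|\le2|g_t|$, and
\[
1-\chi(g_t)\ge\frac1d\sum_{|l|\le m}\frac{2l^2t^2}{\pi^2}\ge\frac{|g_t|^2}{15}.
\]
Finally, the mean of $\chi^2$ is $1/d$, and $v(1/15)=\Theta(1/d)$. So Assumption \ref{ass}(b) holds with $\kappa=1/15$ and $p=2$.

In Example \ref{ex:cloud}, $\chi$, $|g|$ and $v$ do not depend on $m$. Condition (i) holds for small $\kappa$ because $\Gamma$ is a Lie group, and (iii) is immediate. For (ii), $1-\chi(g)\ge|g|^2/(2s)$, and $1+\chi$ is bounded away from zero by compactness.

\subsection{Proof of Corollary \ref{cor:cons}}

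\textbf{(a)} The fitted label vectors form a semialgebraic set of dimension at most $\dim\cF_N$, which gives necessity. Conversely, fix $\theta$ at which the differential has rank $\dim\cF_N\ge n$. Evaluation at $n$ generic inputs maps the image of the differential onto $\R^n$. So the fitted label vectors contain an open set. They form a cone, and taking differences gives the last claim.

\medskip\noindent
\textbf{(b)} We use \cite[Theorem 1.5]{MM24}, which states the following. Let $X\subseteq\mathbb P^{D-1}$ be an irreducible nondegenerate complex variety of dimension $\nu$ whose Gauss map is generically finite. Suppose that $(N+1)(\nu+1)\le D$ and that the $(N+1)$-th secant variety has the expected dimension. Then a general point of the $N$-th secant variety is a combination of $N$ points of $X$ in only one way.

In the notation of Appendix \ref{app:not}, let $X$ be the closure of $\{\ev_w\}$ in $\mathbb P(R_{\le k}^*)$. By Theorem \ref{thm:exact}, only the condition on the Gauss map needs checking. If it failed, then for general $x$ every $f\in R_{\le k}$ singular at $x$ would be singular along a subvariety through $x$ of dimension greater than $d-\nu$. Its Hessian at $x$ would then have rank less than $\nu$.

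Appendix \ref{app:kernel} shows that, for $j=k$, we have $\lambda_x>0$ on a set of positive measure. Take a general $x$ in this set, so that $x^{\mathsf T}x\ne0$. The Hessian at $x$ of an element $f\in R_k$ can then be prescribed arbitrarily on $\C x+H_x$. Choose it to annihilate $x$ and to be nondegenerate on $H_x$. By Euler's identity and invariance, $f$ is singular at $x$. Its Hessian has rank at least $\nu-1$ and has $x$ in its kernel. Adding the invariant $w\mapsto(w^{\mathsf T}w-x^{\mathsf T}x)^2$ adds $8xx^{\mathsf T}$ to the Hessian, which raises the rank to at least $\nu$. So the Gauss map is generically finite.

\medskip\noindent
\textbf{(c)} Let $\sigma$ be the Taylor polynomial of $\tilde\sigma$ of degree $k$. At the paired initialization of Corollary \ref{cor:gf}, the network vanishes and its differential is onto $\cP_k(G)$. By the open mapping property and a rescaling of the $a_i$, each bounded subset of $\cP_k(G)$ is represented by $2N_*$ filters with bounded parameters. Apply this to the family $\epsilon^kf(\cdot/\epsilon)$, $0<\epsilon\le1$. We get
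\[
f(x)=\epsilon^{-k}\sum_ia_i\int\sigma(\epsilon\la w_i,gx\ra)\,\pi(\de g),
\]
with $(a_i,w_i)$ bounded uniformly in $\epsilon$. Replacing $\sigma$ by $\tilde\sigma$ changes the right side by $O(\epsilon)$ on compact sets. \qed

\subsection{Proof of Corollary \ref{cor:gf}}

Let $\mathcal H$ be the restriction of $\cP_k(G)$ to the sphere, and let $\psi(x)$ be the vector formed by an orthonormal basis of $\mathcal H$. Hypercontractivity \cite{Be92} gives $\|h\|_{L^s}\le(s-1)^{k/2}\|h\|_{L^2}$ for $h\in\mathcal H$ and $s\ge2$. By \cite[Theorem 1.1]{Ol16}, if an isotropic random vector has uniformly bounded fourth moments in all directions, and the ratio of sample size to dimension diverges, then its sample covariance is at least $I/2$ with probability tending to one. We work on this event for $\psi$.

Let $\hat f$ be the least squares fit in $\mathcal H$, and $\xi_i=y_i-\mathsf P_{\le k}f_*(x_i)$. Since $\mathsf P_{\le k}f_*\in\mathcal H$,
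\[
\|\hat f-\mathsf P_{\le k}f_*\|_{L^2}^2\le4\Big\|\frac1n\sum_i\xi_i\psi(x_i)\Big\|^2 .
\]
The summands are centered. By H\"older's inequality and hypercontractivity, the right side has mean $O(D/n)(\|f_*\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2)$.

It remains to show that the flow converges to $\hat f$. Give $\mathcal H$ the empirical norm and put $e=\lambda f(\cdot;\theta)-\hat f$. The loss is $\|e\|^2/2$ plus a constant. Almost surely the differential at initialization is onto $\mathcal H$. Its least singular value is therefore at least some $s_0>0$ on a ball of some radius $r_0>0$. Inside this ball $\|\dot\theta\|\ge\lambda s_0\|e\|$, and so
\[
\frac{\de}{\de t}\|e\|=-\frac{\|\dot\theta\|^2}{\|e\|}\le-\lambda s_0\|\dot\theta\|\le-\lambda^2s_0^2\|e\|.
\]
The path thus has length at most $\|\hat f\|/(\lambda s_0)$. For large $\lambda$ it stays in the ball, and $e\to0$. \qed

\subsection{Proof of Proposition \ref{prop:fc}}

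Let $S$ be a uniformly random set of $m=\lceil d|G|^{-1/k}\rceil$ coordinates, and fix a $k$-set $T$. By freeness, at most $k^2$ elements $g$ satisfy $gT\cap T\neq\emptyset$. For any other $g$, the probability of $gT\subseteq S$ given $T\subseteq S$ is at most $(m/d)^k\le2^k/|G|$. So for some $S$, there are at most $(k^2+2^k)\binom mk$ pairs $(T,g)$ with $T,gT\subseteq S$.

By Cauchy--Schwarz, the $k$-subsets of this $S$ meet at least $\binom mk/(k^2+2^k)$ orbits. The corresponding orbit sums of monomials remain linearly independent on $\R^S$. On the other hand, fully connected networks restricted to $\R^S$ form a semialgebraic set of dimension at most $N(m+1)$, and so does its closure. Comparing the two dimensions proves the claim. \qed

\section{Proof of the main theorems}\label{app:main}

This appendix reduces both theorems to two ingredients. Appendix \ref{app:points} counts the conditions imposed by generic points on an arbitrary space of polynomials. Appendix \ref{app:kernel} contains the estimates that use Assumption \ref{ass}.

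\subsection{Notations}\label{app:not}

Generic ranks of polynomial matrices are the same over $\R$ and $\C$, so we work over $\C$. Let $R_j$ be the space of complex $G$-invariant forms of degree $j$, and $R_{\le j}=\bigoplus_{i\le j}R_i$. Their dimensions are $D_j$ and $D_{\le j}$, so $D=D_{\le k}$. We write $f_j$ for the component of $f$ of degree $j$, and $B_j=\binom{d+j-1}{j}$. Multiplication by $w^{\mathsf T}w$ shows that $D_{j-2}\le D_j$. Hence
\begin{equation}\label{eq:mono}
D_{\le j}\le(j+1)\max(D_j,D_{j-1}).
\end{equation}

\emph{Generic points} are independent Gaussian points of $\C^d$, and statements about them hold almost surely. We use three elementary facts. A system of linear conditions that depends polynomially on some points has maximal rank at generic points. The rank of a limit of such systems is at most this maximal rank. Evaluation at $m$ generic points has rank $\min(m,\dim E)$ on any space $E$ of polynomials chosen independently of them.

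For a finite-dimensional space $E$ of polynomials and a finite set $Z$, let
\[
E(Z)=\{f\in E:\ f(w)=0\text{ and }\nabla f(w)=0\text{ for all }w\in Z\}
\]
be the subspace of elements \emph{singular} on $Z$. Let $r(E)$ be the codimension of $E(\{w\})$ in $E$ for generic $w$. Let $\mathsf n(E)$ be the least number of generic points for which $E(Z)=0$.

The gradient of an invariant at $w$ annihilates the complex span $\fg_\C w$ of $\{Aw:A\in\fg\}$, which has generic dimension $d-\nu$. Hence $r(R_{\le k})\le\nu+1$. By Euler's identity, $r(R_j)\le\nu$ for $j\ge1$.

\begin{definition}
The space $R_j$ is \emph{balanced} if $\dim Q/D_j\le r(Q)/\nu$ for every subspace $Q\subseteq R_j$.
\end{definition}

\noindent\emph{Duality.} Let $P=\int g^{\otimes j}\pi(\de g)$ be the projection onto invariant tensors. The degree-$j$ component of \eqref{eq:net} has coefficient tensor $\sigma_j\sum_ia_iPw_i^{\otimes j}$. Since all $\sigma_j\neq0$, the network is identified, by a linear isomorphism, with the functional $\sum_ia_i\ev_{w_i}$ on $R_{\le k}$, where $\ev_w(f)=f(w)$. When all $a_i\ne0$, the annihilator of the image of the differential is $R_{\le k}(\{w_1,\dots,w_N\})$. Therefore
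\begin{equation}\label{eq:terr}
\dim\cF_N=D-\dim R_{\le k}(Z)\quad\text{for $N$ generic points $Z$},\qquad N_*=\mathsf n(R_{\le k}).
\end{equation}
This is Terracini's lemma.

\medskip\noindent\emph{Sending a point to infinity.} An element $f\in R_{\le j}$ is singular at $su$ if and only if $s^{1-j}\nabla f(su)$ and $s^{1-j}[jf(su)-su^{\mathsf T}\nabla f(su)]$ vanish. As $s\to\infty$, these conditions converge to
\begin{equation}\label{eq:infty}
\nabla f_j(u)=0,\qquad f_{j-1}(u)=0.
\end{equation}
Sending $\mathsf n(R_k)$ points to infinity forces $f_k=0$, so
\begin{equation}\label{eq:subadd}
\mathsf n(R_{\le k})\le\mathsf n(R_k)+\mathsf n(R_{\le k-1}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}

We use the following proposition, proved in Appendix \ref{app:kernel}. Note that $\nu=d-O(1)$ under Assumption \ref{ass}.

\begin{proposition}\label{prop:key}
Under Assumption \ref{ass}, there is $c_0>0$ such that the following hold for large $d$.
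\begin{itemize}
\item[(i)] $R_k$ and $R_{k-1}$ are balanced.
\item[(ii)] $c_0\le D_j/(dD_{j-1})\le1/2$ for $j\in\{k-1,k\}$. Moreover, $D_{\le k-2}=O(D_{k-2})$ and $D_{k-2}/d^2\to\infty$.
\end{itemize}
\end{proposition}

Let $h=\dim R_{\le k}(Z)$ for $N$ generic points. By \eqref{eq:terr}, we must show that $h\le(D-N(\nu+1))_+$, since the reverse inequality always holds. It suffices to treat $N=\lfloor D/(\nu+1)\rfloor$ and $N=\lceil D/(\nu+1)\rceil$. Indeed, removing points preserves independence of the conditions, and adding points preserves $h=0$.

\medskip\noindent
\textbf{Step 1. Three groups of points.} Set
\[
N_1=\lfloor D_k/\nu\rfloor-\nu,\qquad N_2=D_k-\nu N_1,\qquad N_3=N-N_1-N_2.
\]
Then $0\le N_2=O(d^2)$ and
\[
N_2+N_3=\frac{D_{\le k-1}-D_k/\nu}{\nu+1}+O(d).
\]
Let $\Delta=D_{k-1}/d$. Proposition \ref{prop:key}(ii) gives $c_0D_{k-2}\le\Delta\le D_{k-2}$ and $\Delta/d^2\to\infty$. It also gives
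\[
(1/2-o(1))\Delta\le N_3\le N_2+N_3\le(1-c_0+o(1))\Delta .
\]
By Lemma \ref{lem:jets}, $\mathsf n(R_{\le k-2})=o(D_{\le k-2})=o(\Delta)$. So for large $d$,
\begin{equation}\label{eq:counts}
N_2+N_3\le D_{k-1}/\nu-\nu,\qquad \mathsf n(R_{\le k-2})\le N_3\le D_{k-2}.
\end{equation}
Let $Z_1,Z_2,Z_3$ be independent generic sets of sizes $N_1,N_2,N_3$. By Lemma \ref{lem:window}(b), $R_k(Z_1)$ has dimension $D_k-\nu N_1=N_2$. Consequently,
\begin{equation}\label{eq:inj}
\text{evaluation on $Z_2$ is injective on $R_k(Z_1)$.}
\end{equation}

\medskip\noindent
\textbf{Step 2. Separating the scales.} Consider the configuration $sZ_1\cup tZ_2\cup Z_3$, and let $s\to\infty$ with $t$ fixed. By \eqref{eq:infty}, the space
\[
J_t=\{f\in R_{\le k}(tZ_2\cup Z_3):\ \nabla f_k=0\text{ and }f_{k-1}=0\text{ on }Z_1\}
\]
has dimension at least $h$.

Now let $t\to\infty$, and let $f=f^{(t)}\in J_t$ be bounded. For $u\in Z_2$, both $\sum_jt^jf_j(u)$ and $\sum_jjt^jf_j(u)$ vanish. Eliminating the term $j=k-1$ gives
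\[
t^kf_k(u)=\sum_{j\le k-2}(k-1-j)\,t^jf_j(u).
\]
So $f_k(u)=O(t^{-2})$ on $Z_2$. Since $f_k\in R_k(Z_1)$, property \eqref{eq:inj} shows that the whole polynomial $f_k$ is $O(t^{-2})$. For $u\in Z_2$ we also have
\[
0=t^{2-k}\nabla f(tu)=t\nabla f_k(u)+\nabla f_{k-1}(u)+O(1/t),
\]
and hence $\nabla f_{k-1}(u)=O(1/t)$. Every limit point of $f^{(t)}$ therefore belongs to the space $J$ defined by
\begin{align*}
J'&=\{f\in R_{\le k-1}(Z_3):\ \nabla f_{k-1}=0\text{ on }Z_2\},\\
J&=\{f\in J':\ f_{k-1}=0\text{ on }Z_1\}.
\end{align*}
Taking limits of orthonormal families in $J_t$ along a subsequence, we obtain $h\le\dim J$.

\medskip\noindent
\textbf{Step 3. The dimension of $J'$.} Send $Z_3$ to infinity in the conditions that define $J'$. By \eqref{eq:infty}, they become $\nabla f_{k-1}=0$ on $Z_2\cup Z_3$, and $f_{k-2}=0$ on $Z_3$. These two systems involve different components of $f$. By \eqref{eq:counts} and Lemma \ref{lem:window}(b), the first has rank $\nu(N_2+N_3)$. The second has rank $N_3$, because $N_3\le D_{k-2}$. Hence
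\[
\dim J'\le D_{\le k-1}-\nu N_2-(\nu+1)N_3 .
\]

\medskip\noindent
\textbf{Step 4. Conclusion.} By \eqref{eq:counts}, $R_{\le k-2}(Z_3)=0$. So $f\mapsto f_{k-1}$ is injective on $J'$. Since $J'$ does not depend on $Z_1$, we get $\dim J=(\dim J'-N_1)_+$. Using $D_k=\nu N_1+N_2$, we conclude that
\[
h\le\big(D_{\le k-1}-N_1-\nu N_2-(\nu+1)N_3\big)_+=\big(D-(\nu+1)N\big)_+ .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:order}}

In both parts, the lower bound is $N_*\ge D/(d+1)$. Let $\rho=\max_{0\ne Q\subseteq R_k}\dim Q/r(Q)$. By \eqref{eq:subadd} and Lemma \ref{lem:window}(a),
\begin{equation}\label{eq:upper}
N_*\le\rho+d+\mathsf n(R_{\le k-1}).
\end{equation}

\noindent\textbf{Part (a).} The decomposition into spherical harmonics gives $D=\Theta(d^{k-\alpha})$ and $\mathsf n(R_{\le k-1})\le D_{\le k-1}=O(d^{k-1-\alpha})$. It remains to bound $\rho$.

Give $R_k$ the Euclidean norm of symmetric coefficient tensors. For a subspace $Q$ with orthonormal basis $(f_l)$ and $x\in\R^d$, let $S_Q(x)=\sum_l\nabla f_l(x)\nabla f_l(x)^*$. This matrix has rank at most $r(Q)$, and $S_Q\preceq S_{R_k}$. Differentiating the reproducing kernel $\int\la y,gx\ra^k\pi(\de g)$ once in each variable gives
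\[
\|S_{R_k}(x)\|_{\op}\le k^2\|x\|^2\int|\la x,gx\ra|^{k-2}\pi(\de g).
\]
For standard Gaussian $x$, projection onto the top Hermite component shows that $\E\|\nabla f_l(x)\|^2\ge1$. With $z$ uniform on the real unit sphere, we deduce that
\[
\dim Q\le\E\,\Tr S_Q\le C\,r(Q)\,d^{k-1}\,\E\int|\la z,gz\ra|^{k-2}\pi(\de g).
\]

Choose an even integer $j\in[3\alpha,k-2]$. Expand $t^j=\sum_{i\le j}b_iq_i(t)$ in Gegenbauer polynomials, normalized by $q_i(1)=1$. Since $\E q_i(z_1)^2=1/\dim V_{d,i}$, Cauchy--Schwarz gives $b_i=O(d^{(i-j)/2})$. By \cite[Lemma 1]{MMM21},
\[
\E\int q_i(\la z,gz\ra)\,\pi(\de g)=\dim V_{d,i}(G)/\dim V_{d,i}.
\]
This ratio is $O(d^{-\alpha})$ for $i\ge\alpha$. For $i<\alpha$ it is at most one, and $b_i=O(d^{-\alpha})$. Hence $\E\int\la z,gz\ra^j\pi(\de g)=O(d^{-\alpha})$, and $\rho=O(d^{k-1-\alpha})$.

\medskip\noindent
\textbf{Part (b).} We use the estimates of Appendix \ref{app:kernel} with $j=k$ and $\ell=1$. Equations \eqref{eq:trace}, \eqref{eq:gammafin} and \eqref{eq:flatfin} give $\rho\le(1+o(1))D_k/d$. Since $k>\alpha+2$, we have $d=o(D_k/d)$. Equation \eqref{eq:gammafin} also shows that $D_{k-1}$ and $D_{k-2}$ are $O(D_k/d)$. By \eqref{eq:mono} and Lemma \ref{lem:jets}, $\mathsf n(R_{\le k-1})=o(D_k/d)$. The claim now follows from \eqref{eq:upper}. \qed

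\section{Conditions imposed by generic points}\label{app:points}

\begin{lemma}\label{lem:jets}
Let $Q\ne0$ be a space of polynomials of degree at most $k$, and let $r=r(Q)$. At a generic point, the Taylor expansions to order $\ell$ of the elements of $Q$ span a space of dimension at most $\binom{r-1+\ell}{\ell}$. Moreover, $\mathsf n(Q)\le\dim Q/L+L^k$ for every integer $L\ge1$.
\end{lemma}

\begin{proof}
Fix $0\ne f_0\in Q$. Near a generic point, the ratios $f/f_0$ are holomorphic. They include the constant $1$, so their gradients have constant rank $r-1$. By the constant rank theorem, there are local coordinates in which all the ratios depend only on the first $r-1$ coordinates. Changes of coordinates and multiplication by $f_0$ act invertibly on Taylor expansions. This proves the first claim.

Taking $\ell=k$ gives $\dim Q\le r(Q)^k$, and the same holds for every subspace of $Q$. So each new point lowers $\dim Q(Z)$ by at least $L$ while this dimension is at least $L^k$, and by at least one afterwards.
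\end{proof}

Fix a space $E\neq0$ of polynomials, let $r=r(E)$, and let $w_1,w_2,\dots$ be generic points. Let $T_i\subseteq E^*$ be spanned by evaluation and the first derivatives at $w_i$, and put $T_I=\sum_{i\in I}T_i$. The dimension of $T_I$ depends only on $|I|$. The number of new conditions imposed by the $m$-th point is
\[
\delta_m=\dim T_{\{1,\dots,m\}}-\dim T_{\{1,\dots,m-1\}}.
\]
For $i\notin I$ we have $\dim(T_i\cap T_I)=r-\delta_{|I|+1}$. Hence $r=\delta_1\ge\delta_2\ge\cdots$. Also $\sum_m\delta_m=\dim E$, and $\mathsf n(E)$ is the last $m$ with $\delta_m>0$.

\begin{lemma}[after \cite{Ad88,BC23}]\label{lem:stat}
If $\delta_m=\delta_{m+1}=\delta>0$, then there is a subspace $Q\subseteq E$ with
\[
r(Q)=\delta,\qquad\dim Q\ge(m+1)\delta,\qquad\dim E-\dim Q\le(m-1)(r-\delta).
\]
\end{lemma}

\begin{proof}
For $i\notin I$ and $|I|\in\{m-1,m\}$, the space $T_i\cap T_I$ has dimension $r-\delta$. So it does not change when an index other than $i$ is added to an $(m-1)$-set $I$. Any two such sets are connected by a sequence of additions and removals. Hence $K_i=T_i\cap T_I$ does not depend on $I$.

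Let $\Lambda=\sum_iK_i$. For every $(m-1)$-set $I$ and every $i$, we have $K_i\subseteq T_I$, whether or not $i\in I$. Thus $\Lambda\subseteq T_I$ and $T_i\cap\Lambda=K_i$. For $|I|=m$ and $i\notin I$, it follows that $(T_i+\Lambda)\cap T_I=\Lambda$. So the images in $E^*/\Lambda$ of any $m+1$ of the $T_i$ are independent, and each has dimension $\delta$.

Let $Q$ be the annihilator of $\Lambda$. Then $\dim Q=\dim(E^*/\Lambda)\ge(m+1)\delta$. For $|I|=m-1$,
\[
\dim E-\dim Q=\dim\Lambda=\dim T_I-(m-1)\delta\le(m-1)(r-\delta).
\]
Finally, $\Lambda=K_1+\dots+K_L$ for some $L\ge m$. For each $L\ge m$ this partial sum is determined by $w_1,\dots,w_L$, so almost surely $w_{L+1}$ is generic for it. Therefore $r(Q)=r-\dim(T_{L+1}\cap\Lambda)=\delta$.
\end{proof}

\begin{lemma}\label{lem:window}
\begin{itemize}
\item[(a)] For any $E\ne0$, we have $\mathsf n(E)\le\rho+r(E)$, where $\rho=\max_{0\ne Q\subseteq E}\dim Q/r(Q)$.
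\item[(b)] If $R_j$ is balanced and $m\le D_j/\nu-\nu$, then $\dim R_j(Z)=D_j-m\nu$ for $m$ generic points $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:stat}, $\delta_m=\delta_{m+1}>0$ implies $m+1\le\rho$. So from $m=\lfloor\rho\rfloor$ on, the sequence decreases strictly until it reaches zero.

(b) Taking $Q=R_j$ in the definition shows that $r(R_j)=\nu$. Suppose that $\delta_i=\delta_{i+1}=\delta$ with $0<\delta<\nu$, and let $Q$ be given by Lemma \ref{lem:stat}. Since $\dim Q\le\delta D_j/\nu$, the two inequalities of that lemma give $i+1\le D_j/\nu$ and $D_j/\nu\le i-1$. This is impossible, so the sequence decreases strictly between $\nu$ and $0$.

Now if $\delta_m<\nu$, then $D_j=\sum_i\delta_i\le(m-1)\nu+\nu(\nu-1)/2$. This contradicts $D_j\ge m\nu+\nu^2$.
\end{proof}

\section{Kernel estimates and the proof of Proposition \ref{prop:key}}\label{app:kernel}

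\subsection{A criterion for balance}

In this appendix $\la\cdot,\cdot\ra$ is the Hermitian product, and $x$ is uniform on the unit sphere of $\C^d$. Put $\varphi(g)=\la x,gx\ra$. This is a $2$-Lipschitz function of $x$ with mean $\chi(g)$. By concentration on the sphere,
\begin{equation}\label{eq:levy}
\mathbb P(|\varphi(g)-\chi(g)|>t)\le Ce^{-dt^2/C}.
\end{equation}

Identify $f\in R_j$ with the invariant tensor $F\in\Sym^j\C^d$ for which $f(w)=\la F,w^{\otimes j}\ra$. A subspace $Q\subseteq R_j$ then has an orthogonal projection $P_Q\preceq P$. For $\ell\in\{0,1,2\}$, let $U_x\subseteq\Sym^j\C^d$ be the span of the derivatives of order at most $\ell$ of $w\mapsto w^{\otimes j}$ at $x$. It has dimension $B_\ell$. Let $\Pi_x$ be the projection onto $U_x$, and define operators on $U_x$ by
\[
M_Q=\Pi_xP_Q\Pi_x,\qquad M=\Pi_xP\,\Pi_x .
\]
The unitary group acts irreducibly on $\Sym^j\C^d$, so $\E\Pi_x=(B_\ell/B_j)I$ by Schur's lemma. Together with Lemma \ref{lem:jets}, this gives
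\begin{equation}\label{eq:trace}
\E\,\Tr M_Q=\frac{B_\ell}{B_j}\dim Q,\qquad 0\preceq M_Q\preceq M,\qquad \operatorname{rank}M_Q\le\binom{r(Q)-1+\ell}{\ell}.
\end{equation}
The case $\ell=0$ and $Q=R_j$ reads
\begin{equation}\label{eq:gamma}
\gamma_j:=D_j/B_j=\E\int\varphi^j\,\de\pi .
\end{equation}

\begin{lemma}\label{lem:crit}
Let $\ell=2$ and $\nu=d-O(1)$. Let $U_x'\subseteq U_x$ be subspaces of dimension $\nu(\nu+1)/2$, and let $\lambda_x$ be the least eigenvalue of the compression of $M$ to $U_x'$. Suppose that, for a constant $L\ge1$,
\[
\E\|M\|_{\op}\le L\gamma_j,\qquad \E\lambda_x\ge\Big(1-\frac1{4L}\Big)\gamma_j>0 .
\]
Then $R_j$ is balanced for large $d$.
\end{lemma}

\begin{proof}
Let $0\neq Q\subseteq R_j$ and $r=r(Q)\le\nu$. By \eqref{eq:trace},
\[
\frac{\dim Q}{D_j}\le L\,\frac{r(r+1)}{d(d+1)} .
\]
If $r+1\le d/L$, the right side is at most $r/\nu$.

Suppose instead that $r+1>d/L$. The kernel of $M_Q$ contains a subspace of $U_x'$ of dimension
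\[
\tfrac12\nu(\nu+1)-\tfrac12r(r+1)=\tfrac12(\nu-r)(\nu+r+1).
\]
The trace of $M-M_Q\succeq0$ is at least its trace over this subspace. Taking expectations gives
\[
1-\frac{\dim Q}{D_j}\ge\Big(1-\frac1{4L}\Big)\frac{(\nu-r)(\nu+r+1)}{d(d+1)}
\ge\Big(1-\frac1{4L}\Big)\Big(1+\frac1L-o(1)\Big)\frac{\nu-r}{\nu}.
\]
Since $(1-\frac1{4L})(1+\frac1L)\ge1+\frac1{2L}$, the right side is at least $1-r/\nu$ for large $d$, uniformly in $Q$.
\end{proof}

The factor $1+1/L$ comes from the use of second derivatives. It absorbs the errors in the kernel estimates, which is why the resulting inequality is exact.

\subsection{Matrix elements}

Let $j\ge2\ell$. For $m\le\ell$ and $u\in\Sym^m(x^\perp)$, set
\[
\iota(u)=\binom jm^{-1/2}\sum_{S\subseteq[j],\,|S|=m}u_S\otimes x^{\otimes S^c},
\]
where $u$ occupies the tensor positions in $S$ and $x$ occupies the others. Terms with different $S$ are orthogonal. So $\iota$ is an isometry from $\bigoplus_{m\le\ell}\Sym^m(x^\perp)$ onto $U_x$.

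Let $H_x=(\C x+\fg_\C x)^\perp$. It has dimension $\nu-1$ almost surely, because $x^{\mathsf T}x\ne0$ implies $x\notin\fg_\C x$. For $\ell=2$, we take
\[
U_x'=\iota\Big(\bigoplus_{m\le2}\Sym^mH_x\Big).
\]
This space has dimension $\nu(\nu+1)/2$, and it equals $U_x$ for finite groups.

Let $u,u'$ have orders $m,m'$. Expand $\la\iota(u),g^{\otimes j}\iota(u')\ra$ as a sum over pairs $(S,S')$. A pair with $|S\cap S'|=i$ contributes a term of modulus at most
\begin{equation}\label{eq:term}
|\varphi(g)|^{\,j-m-m'+i}\ \big\|u\lrcorner(gx)^{\otimes(m-i)}\big\|\ \big\|u'\lrcorner(g^{-1}x)^{\otimes(m'-i)}\big\|,
\end{equation}
where $\lrcorner$ is contraction with the Hermitian product. After normalization, the pairs with a given $i$ have total weight at most $Cj^{(m+m')/2-i}$, with $C$ absolute. The pairs with $S=S'$ contribute exactly $\varphi(g)^{j-m}\la u,g^{\otimes m}u'\ra$.

\subsection{Finite groups}

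Assume \eqref{eq:finite}, and let $\mu=\max_{g\ne I}|\varphi(g)|$. A union bound in \eqref{eq:levy} gives $\E\mu^s=O((d^{-\beta}\sqrt{\log d})^s)$ for each fixed $s$. By \eqref{eq:gamma},
\begin{equation}\label{eq:gammafin}
|G|\gamma_j=1+O(|G|\,\E\mu^j),
\end{equation}
which is $1+o(1)$ when $\beta j>\alpha$.

By its row sums, the Gram matrix of the vectors $(gx)^{\otimes a}$, $g\in G$, has norm at most $1+|G|\mu^a$. Hence
\[
\sum_{g\in G}\|u\lrcorner(gx)^{\otimes a}\|^2\le(1+|G|\mu^a)\|u\|^2 .
\]
Take unit $u,u'$, and put $a=m-i$ and $a'=m'-i$. By Cauchy--Schwarz, the sum of \eqref{eq:term} over $g\ne I$ is at most
\[
\big[\mu^{j-i-2a}(1+|G|\mu^a)\big]^{1/2}\big[\mu^{j-i-2a'}(1+|G|\mu^{a'})\big]^{1/2}\le\mu^{j-2\ell}+|G|\mu^{j-\ell}.
\]
The identity element contributes $I/|G|$ to $M$. Therefore
\begin{equation}\label{eq:flatfin}
\E\big\|\,|G|M-I\big\|_{\op}=o(1)\qquad\text{if }j>2\ell\text{ and }\beta(j-\ell)>\alpha .
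\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:key} under Assumption \ref{ass}(a)]
We have $k\ge6$ and $\beta(k-3)>\alpha$. So \eqref{eq:flatfin} holds for $\ell=2$ and $j\in\{k-1,k\}$, and Lemma \ref{lem:crit} with $L=2$ gives (i).

By \eqref{eq:gammafin}, $D_j=(1+o(1))d^j/(j!\,|G|)$ for $k-3\le j\le k$. Together with \eqref{eq:mono} and $k>\alpha+4$, this gives (ii).
\end{proof}

\subsection{Groups of bounded dimension}

Assume the conditions on $G$ in Assumption \ref{ass}(b). Constants $C$ may depend on the constants in that assumption, but not on $j$ or $d$. We first fix a sufficiently large $j$, and then take $d$ large. Put $v_j=v(j^{-1/2})$.

\begin{lemma}\label{lem:laplace}
We have $v_j/C\le\gamma_j\le Cv_j$ and $v_j\le v_{j-1}\le Cv_j$. Moreover, for $0\le s\le8$,
\[
\E\int|\varphi(g)|^{j-4}|g|^s\,\pi(\de g)\le Cj^{-s/2}v_j .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Volume growth.} Let $t\le t'\le\kappa$. The operator-norm ball of radius $2t'$ in $\fg$ is covered by $(5t'/t)^{\dim G}$ balls of radius $t$. The exponential is $1$-Lipschitz on skew-symmetric matrices. By condition (i) and the invariance of $\pi$,
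\begin{equation}\label{eq:doubling}
v(t')\le(5t'/t)^{\dim G}v(t).
\end{equation}
In particular, $v_{j-1}\le Cv_j$ and $v(\kappa)\le Cj^Cv_j$.

\medskip\noindent
\textbf{Step 2. Estimates for $\chi$.} By (ii), $|\chi(g)|^{j-4}\le e^{-\kappa j|g|^2/2}$. Summing over the shells $|g|\asymp2^ij^{-1/2}$ and using \eqref{eq:doubling}, we get
\[
\int_{|g|\le\kappa}|\chi|^{j-4}|g|^s\,\de\pi\le Cj^{-s/2}v_j .
\]
By (ii) and (iii),
\[
\int_{|g|>\kappa}|\chi|^{j-4}\,\de\pi\le(1-\kappa^3)^{j-4-p}\int|\chi|^p\,\de\pi\le Ce^{-j/C}v_j .
\]
Further, $\chi(g)\ge1-|g|^2/2$. So $\chi$ is positive on $\{|g|\le\kappa\}$, and $\chi^j\ge1/2$ on $\{|g|\le j^{-1/2}\}$. For large $j$, it follows that $\int\chi^j\de\pi\ge v_j/3$.

\medskip\noindent
\textbf{Step 3. From $\chi$ to $\varphi$.} For each integer $i\ge1$ and each $\epsilon>0$,
\[
|\varphi^i-\chi^i|\le\epsilon|\chi|^i+C_{i,\epsilon}|\varphi-\chi|^i .
\]
Take $i\in\{j-4,j\}$, with $j-4>p$. By \eqref{eq:levy} and (iii), the last term has mean $O(d^{-i/2})=o(v_j)$ as $d\to\infty$. Choosing $\epsilon$ small and using \eqref{eq:gamma} completes the proof.
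\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key} under Assumption \ref{ass}(b)]
Let $\ell=2$, and let $H$ be either $x^\perp$ or $H_x$. Let $\tau(g)$ be the larger of the norms of the projections of $gx$ and $g^{-1}x$ onto $H$. Let $\Pi$ be the projection onto $\iota(\bigoplus_{m\le2}\Sym^mH)$.

Take unit tensors $u,u'$ over $H$. By \eqref{eq:term}, the pairs $S\ne S'$ contribute at most $C|\varphi|^{j-4}\sum_{s=1}^4(\sqrt j\,\tau)^s$. The pairs $S=S'$ contribute $\varphi^j\la u,u'\ra$, up to an error of $4|\varphi|^{j-2}|g|$. Hence
\begin{equation}\label{eq:comp}
\big\|\Pi g^{\otimes j}\Pi-\varphi(g)^j\Pi\big\|_{\op}\le C|\varphi(g)|^{j-4}\big(|g|+\sqrt j\,\tau(g)+j^2\tau(g)^4\big).
\end{equation}

First take $H=x^\perp$, so that $\tau(g)\le|g|$. Integrating \eqref{eq:comp} and applying Lemma \ref{lem:laplace} gives $\E\|M\|_{\op}\le L\gamma_j$, with $L\geq1$ independent of $j$.

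Next take $H=H_x$. If $|g|\le\kappa$, write $g=e^A$ as in condition (i). Both $x$ and $Ax$ are orthogonal to $H_x$, so $\tau(g)\le\|A\|_{\op}^2/2\le2|g|^2$. If $|g|>\kappa$, then $\tau(g)\le1\le|g|^2/\kappa^2$. Thus $\tau(g)\le C|g|^2$ for all $g$. By \eqref{eq:comp}, \eqref{eq:gamma} and Lemma \ref{lem:laplace},
\[
\E\lambda_x\ge\gamma_j-C\,\E\int|\varphi|^{j-4}\big(|g|+\sqrt j\,|g|^2+j^2|g|^8\big)\,\de\pi\ge(1-Cj^{-1/2})\gamma_j .
\]
For large $j$ we have $Cj^{-1/2}\le1/(4L)$, and Lemma \ref{lem:crit} gives (i).

Finally, Lemma \ref{lem:laplace} gives $1/(Cj)\le D_j/(dD_{j-1})\le C/j$ for each large $j$, once $d$ is large. By condition (iii) and \eqref{eq:doubling}, $D_j=\Omega(d^{j-p/2})$. With \eqref{eq:mono}, this proves (ii) when $k_0$ is large enough.
\end{proof}

\end{document}
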